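# Sharp Error Bounds for Regularized Linear Inverse Problems with Rotation-Invariant Matrices and Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a structured signal $x_0\in\mathbb R^n$ is estimated from $y=Ax_0+z\in\mathbb R^m$ by minimizing a convex loss of the residual plus a convex regularizer. For Gaussian $A$ and the Euclidean loss, Thrampoulidis, Oymak and Hassibi bounded the error through one number, the Gaussian squared distance $\delta$ to the scaled subdifferential. We prove a non-asymptotic bound in terms of the same number for every right-rotation-invariant $A$ with $m\le n-3$, whatever its singular values, and for every convex loss. For Lipschitz losses the bound is essentially the best possible: the worst regularizers with a given $\delta$ are linear functions on circular cones. For the Euclidean loss and a random matrix with $m\le n/2$ orthogonal rows, the normalized squared error is at most $D^2/(m-D^2)+2m/n$, where $D=\sqrt\delta+O(\sqrt{\log m})$. For Gaussian $A$ the second term disappears, which removes the factor 2 from the earlier bound and sharpens its denominator. The main tool is a substitute for Gordon's lemma for Haar matrices.

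## I. Introduction

### A. Motivation

Given noisy measurements $y=Ax_0+z$, a standard way to exploit the structure of $x_0$ is to solve
$$\min_x\ \mathcal L(y-Ax)+\frac{\lambda}{\sqrt m}f(x),\tag{1}$$
with a convex loss $\mathcal L$ and a convex regularizer $f$. The choice $\mathcal L=\|\cdot\|_2$ gives the square-root lasso [3]. For that loss, and for $A$ with i.i.d. $\mathcal N(0,1/m)$ entries independent of $z$, Thrampoulidis, Oymak and Hassibi [1] proved that
$$\|\hat x-x_0\|_2\le 2\|z\|_2\,\frac{\sqrt\delta+t}{\sqrt{m-1}-\sqrt\delta-t}\tag{2}$$
with probability at least $1-5e^{-t^2/32}$, for $0<t<\sqrt{m-1}-\sqrt\delta$. Here $\delta$ summarizes $f$, $x_0$ and $\lambda$.

They suspected that the factor 2 is unnecessary, and they asked about other losses and other measurement ensembles. The last question matters because practical sensing matrices often have orthogonal rows or a prescribed spectrum, and Gordon's lemma does not apply to such matrices directly.

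### B. Contribution

We address the three questions together. Theorem III.1 bounds the error of (1) for any right-rotation-invariant matrix and any convex loss. As in (2), the regularizer and the signal enter only through $\delta$, and the noise is any vector independent of $A$. Theorem III.2 shows that the bound is essentially attained for every spectrum and every Lipschitz loss. Corollary III.1 gives closed forms for the square-root lasso, including a sharp version of (2).

### C. Related work

For Gaussian matrices, [2] computed the small-noise error of the square-root lasso and conjectured that it is the worst case. The convex Gaussian min-max theorem [5], [6] later gave exact asymptotics for general convex losses [7] and finite-sample descriptions of the lasso [8], [9]. These results rest on Gordon's inequality [4].

For other rotation-invariant matrices, the sharp results we know of are asymptotic. They treat the constrained lasso with orthogonal rows and small noise [10], or the squared loss with separable penalties [11], [12]. We know of no earlier finite-sample bound with the sharp constant for these ensembles and general regularizers.

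Our proof uses a Kac–Rice computation, a method applied to empirical risk minimization with Gaussian data in [13], [14]. The averaging of minors over the orthogonal group is the algebra behind kinematic formulas (see [15]) and finite free convolution [16]. Our auxiliary problem is modeled on Gordon's.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard Gaussian vector in $\mathbb R^n$. The mean $\gamma_n=\mathbb E\|g\|$ satisfies $n/\sqrt{n+1}\le\gamma_n\le\sqrt n$.

### A. Convex geometry

The loss $\mathcal L:\mathbb R^m\to\mathbb R$ is convex and $\lambda\ge0$. The regularizer $f$ is closed and convex, may take the value $+\infty$, and has $\partial f(x_0)\neq\emptyset$. Put
$$C=\lambda\,\partial f(x_0),\qquad \delta=\mathbb E\,\mathrm{dist}^2(g,C).$$
If (1) has several minimizers, $\hat x$ denotes the one closest to an arbitrary fixed point $x_1$, for example $x_1=0$. If it has none, the error is taken to be infinite.

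### B. Rotation-invariant matrices

Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^n$, and let $P$ be the projection onto it. Suppose $A$ and $AO$ have the same law for every orthogonal $O$. Then $A$ can be written as
$$A=BPV,$$
where $B$ is $m\times m$ and $V$ is an independent Haar matrix in $O(n)$. We condition on $B$ and $z$ throughout.

### C. Concentration results

Let $h$ and $e$ be independent uniform unit vectors in $\mathbb R^n$.

**Lemma II.1** ([17, Ch. 5]). *If $\varphi(h,e)$ is $\ell\sqrt n$-Lipschitz, then $\mathbb P(\varphi\ge\mathbb E\varphi+t)\le\exp\big(-(1-\frac1n)t^2/(2\ell^2)\big)$.*

Taking $h=g/\|g\|$ and using $\mathbb E(\|g\|-\sqrt n)^2=2n-2\sqrt n\gamma_n\le1$, we find that
$$\Delta:=\mathrm{dist}(\sqrt n\,h,C)\quad\text{satisfies}\quad\mathbb E\Delta\le\sqrt\delta+1.\tag{3}$$

**Lemma II.2** ([4]). *Let $S$ be a closed set of unit vectors with $\mathbb E\sup_{a\in S}g^Ta\le\omega\le\gamma_k$. The kernel of a $k\times n$ standard Gaussian matrix meets $S$ with probability at most $e^{-(\gamma_k-\omega)^2/2}$.*

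## III. Result

Put $H(v)=\sqrt m\,\mathcal L(z-Bv)$ for $v\in\mathbb R^m$. For $p\in[0,1]$ consider the disc
$$K_p(e)=\{\sqrt{1-p^2}\,e+v:\ v\perp e,\ \|v\|\le p\},$$
whose rim lies on the unit sphere. Define
$$\Lambda_p(r)=\sqrt n\,p\,r+\min_{v\in K_p(e)}H(rPv),\qquad \Psi(r)=\inf_{p\in[0,1]}\Lambda_p'(r).$$
Each $\Lambda_p$ is convex on $[0,\infty)$, and $\Lambda_p'$ denotes its left derivative.

**Theorem III.1.** *Let $m\le n-3$ and $A=BPV$, with $B$, $z$, $x_0$, $\lambda$, $\mathcal L$ and $f$ arbitrary as above. For all $r,t>0$,*
$$\mathbb P\Big(\|\hat x-x_0\|>(1+n^{-1/2})r\Big)\le 9n\Big[e^{-t^2/3}+\mathbb P\big(\Psi(r)\le\sqrt\delta+4+t\big)\Big]^{1/2}.$$

### A. Interpretation

The function $\Psi$ is nondecreasing. It depends on the loss, the noise, $B$ and one random vector, but not on $f$, $x_0$ or $\lambda$. The theorem says that the error is at most the radius at which $\Psi$ reaches $\sqrt\delta+O(\sqrt{\log n})$.

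Each $\Lambda_p$ belongs to an actual regularizer. Let $e_1$ be the first coordinate vector, $0\le D\le\sqrt n$, and $p\in[0,1)$ with $p\sqrt n\ne D$. Set
$$f_{p,D}(x_0+w)=(p\sqrt n-D)\alpha\quad\text{if }w\in\alpha K_p(e_1),\ \alpha\ge0,$$
and $f_{p,D}=+\infty$ elsewhere. This is a linear function on a circular cone. Let $\hat x_{p,D}$ be the corresponding estimate with $\lambda=1$.

**Theorem III.2.** *Let $m\le n-3$.*

*(i) The regularizer $f_{p,D}$ has $\sqrt\delta\le D+2$, and $\mathbb P(\|\hat x_{p,D}-x_0\|\ge r)\ge\mathbb P(\Lambda_p'(r)<D)$.*

*(ii) Suppose $H$ is $\ell$-Lipschitz, and put $N=\lceil5\sqrt n(\ell+\sqrt n)\rceil$. For any $f$, $\lambda$ and $t>0$ with $D:=\sqrt\delta+6+t\le\sqrt n$,*
$$\mathbb P\Big(\|\hat x-x_0\|>(1+n^{-1/2})^2r\Big)\le9n\Big[e^{-t^2/3}+N\sup_p\mathbb P\big(\|\hat x_{p,D}-x_0\|\ge r\big)\Big]^{1/2}.$$

Thus no regularizer is appreciably worse than a circular cone with nearly the same $\delta$.

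### B. Application to the square-root lasso

**Corollary III.1.** *Let $\mathcal L=\|\cdot\|$ and $t>0$, and suppose $D:=\sqrt\delta+6+t<\sqrt m$.*

*(a) If $A=\sqrt{n/m}\,PV$ and $m\le n/2$, then with probability at least $1-3me^{-t^2/80}$,*
$$\|\hat x-x_0\|^2\le\|z\|^2\Big(\frac{D^2}{m-D^2}+\frac{2m}{n}\Big).$$

*(b) If $A$ has i.i.d. $\mathcal N(0,1/m)$ entries and $n$ is arbitrary, then with probability at least $1-5me^{-t^2/17}$ minimizers exist and every minimizer satisfies*
$$\|\hat x-x_0\|\le\|z\|\frac{D}{\sqrt{m-D^2}}.$$

Known estimates of $\delta$ apply unchanged. For example, a $k$-sparse signal with $f=\|\cdot\|_1$ has $\delta\le(\lambda^2+3)k$ when $\lambda\ge\sqrt{2\log(n/k)}$ [2].

### C. Comparison to related work

*1) Gaussian matrices.* When $t$ is negligible against $\sqrt\delta$ and $\sqrt m-\sqrt\delta$, bound (2) exceeds part (b) by the factor
$$2\sqrt{(\sqrt m+\sqrt\delta)/(\sqrt m-\sqrt\delta)}.$$
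This is at least 2 and diverges at the recovery threshold. The constant in (b) is the one conjectured in [2], where it is shown to be attained at small noise. Our failure probability carries a factor $m$, so (2) can still be smaller when $\delta=O(\log m)$.

*2) Orthogonal rows.* The first term in (a) is attained, to leading order, by $f_{0,D}$. A term of order $m/n$ is also necessary. Take $x_0=0$, $f=\|\cdot\|$ and $\lambda=\sqrt n-1$. Then $\delta\le4$, while $\hat x$ is the least-norm solution of $Ax=z$, so $\|\hat x\|^2=(m/n)\|z\|^2$.

## IV. Proof of Theorem III.1

Put $F(w)=\lambda(f(x_0+w)-f(x_0))$. Then $C\subseteq\partial F(0)$, and $\hat w=\hat x-x_0$ minimizes $F(w)+H(PVw)$. Let $\eta=n^{-1/2}$. By (3) and Lemma II.1, it suffices to show
$$\mathbb P\big(\|\hat w\|>(1+\eta)r\big)\le9n\,\mathbb P\big(\Psi(r)\le\Delta+3\big)^{1/2}.\tag{4}$$

We make three reductions.

1. We may set $F=+\infty$ outside the ball of radius $R=(1+2\eta)r$. By convexity, if the selected minimizer of the truncated problem lies in the open ball, it is also the selected minimizer of the original problem.
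2. We may assume that $H$ is Lipschitz, since only its values on a bounded set now matter.
3. We may assume that $F$ is strongly convex. Adding $\frac\kappa2\|w+x_0-x_1\|^2$ translates $C$ by $O(\kappa)$, and the new minimizer tends to $\hat w$ as $\kappa\downarrow0$. Fatou's lemma then transfers (4).

A vector $w$ is a minimizer exactly when some $u\in\mathbb R^m$ satisfies
$$V^Tu\in\partial F(w),\qquad -u\in\partial H(PVw).\tag{5}$$
We compare (5) with a system in which $V$ is replaced by $h$ and $e$. An *auxiliary solution* consists of numbers $\alpha>0$ and $\beta\ge0$, angles $\phi,\psi\in[0,\pi/2]$, and unit vectors $a'\perp h$ and $b'\perp e$, such that the vectors
$$a=\sin\phi\,h+\cos\phi\,a',\qquad b=-\sin\psi\,e+\cos\psi\,b',\qquad v=\cos\phi\,e+\sin\phi\,b'$$
satisfy
$$b\in\mathbb R^m,\qquad\beta(\cos\psi\,h-\sin\psi\,a')\in\partial F(\alpha a),\qquad-\beta b\in\partial H(\alpha Pv).\tag{6}$$
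We write $\theta=\phi-\psi$, so that $b^Tv=\sin\theta$.

**Lemma IV.1** (Comparison). *Let $F$ be closed and convex with bounded domain, let $H$ be convex and Lipschitz, and let $r>0$ and $\theta_0\in(0,\pi/2)$. Let $\mathcal E$ be the event that every solution of (5) satisfies*
$$\|w\|>r,\qquad u^TVw<\sin\theta_0\,\|u\|\|w\|.\tag{7}$$
*Let $\mathcal A$ be the event that an auxiliary solution with $\alpha\ge r$ exists. Then*
$$\mathbb P(\mathcal E)\le\sqrt{2\pi n}\,\Big(2\sqrt{\tfrac{m}{n-m-2}}+\tan\theta_0\Big)\,\mathbb P(\mathcal A)^{1/2}.$$

**Lemma IV.2.** *Every auxiliary solution with $\alpha\ge r$ satisfies*
$$\Psi(r)\le\sqrt n\sin\phi-\beta\sin\theta\le\Delta.$$

**Lemma IV.3.** *Let $\sin\theta_0=1-\eta^2/(1+\eta)^2$. The probability that (5) has a solution with $\|w\|>(1+\eta)r$ and $u^TVw\ge\sin\theta_0\|u\|\|w\|$ is at most $3\,\mathbb P(\Psi(r)\le\Delta+3)$.*

For this $\theta_0$ and $n\ge4$, we have $\tan\theta_0\le(1+\eta)/(\sqrt2\eta)\le1.07\sqrt n$. Apply Lemma IV.1 with $(1+\eta)r$ in place of $r$. Since the minimizer is unique, the three lemmas give (4) with the factor $3.07\sqrt{2\pi}\,n+3\le9n$.

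### A. Proof of Lemma IV.1

Let $Q(u)=H^*(-u)$, where $H^*$ is the convex conjugate. The second condition in (5) reads $-PVw\in\partial Q(u)$. In Steps 1–3 we replace $F$ and $Q$ by finite, smooth, strongly convex functions. We also introduce an independent random vector $\xi=(\xi_1,\xi_2)\in\mathbb R^n\times\mathbb R^m$ with density $\varrho$.

*Step 1: two changes of variables.* For an $n\times n$ matrix $M$ define
$$T_M(w,u)=\big(\nabla F(w)-M^Tu,\ \nabla Q(u)+PMw\big).$$
The map $T_V$ is strongly monotone, so it is a diffeomorphism with positive Jacobian determinant. Let $\mathcal E'$ be the event that the solution of $T_V=\xi$ satisfies (7). Writing $\sin\theta=u^TVw/(\|u\|\|w\|)$, we have
$$\mathbb P(\mathcal E')=\int_{\|w\|>r}\mathbb E\big[\mathbf 1_{\{\theta<\theta_0\}}\,\varrho(T_V)\det DT_V\big]\,dw\,du.\tag{8}$$

For the auxiliary side, let
$$\Xi(w,u)=\|u-(e^Tu)e\|\;h^Tw+\|w-(h^Tw)h\|\;e^Tu.$$
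Let $\Omega$ be the open set of pairs $(w,u)=(\alpha a,\beta b)\in\mathbb R^n\times\mathbb R^m$ with $\alpha,\beta>0$ and $\phi,\psi\in(0,\pi/2)$, in the notation preceding (6). On $\Omega$ put
$$V_0=b'h^T+e\,a'^T,\qquad T^*(w,u)=T_{V_0}(w,u).$$
Then $\nabla_w\Xi=V_0^Tu$ and $\nabla_u\Xi=PV_0w$. Also $V_0a=v$ and $V_0^Tb=\cos\psi\,h-\sin\psi\,a'$, so $T^*=0$ is the system (6).

The map $T^*$ is injective on $\Omega$. Indeed, a solution of $T^*=\xi$ is a critical point of
$$F(w)-\xi_1^Tw-\Xi(w,u)-Q(u)+\xi_2^Tu.$$
At such a point $e^Tu<0$ and $h^Tw>0$. Hence the function is strictly convex in $w$ for this $u$, and strictly concave in $u$ for this $w$. The point is therefore a strict global saddle point, and there is at most one. So change of variables applies to $T^*$ on $\Omega$ too.

*Step 2: the two laws at a fixed point.* Fix $w=\alpha a$ and $u=\beta b$. Write
$$Va=\sin\theta\,b+\cos\theta\,\tilde b,\qquad V^Tb=\sin\theta\,a+\cos\theta\,\tilde a,\tag{9}$$
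with unit vectors $\tilde a\perp a$ and $\tilde b\perp b$. By Haar invariance, $\theta,\tilde a,\tilde b$ are independent, and $\tilde a,\tilde b$ are uniform. The angle $\theta$ has density $\omega_n\cos^{n-2}\theta$ on $(-\pi/2,\pi/2)$, where $(n-1)/\omega_n=\sqrt{2\pi}\,\gamma_n$.

These data determine the restriction of $V$ from $\mathrm{span}(a,\tilde a)$ onto $\mathrm{span}(b,\tilde b)$. Given them, the restriction $W$ of $V$ to the orthogonal complements is Haar. Let $\Pi_1$ and $\Pi_2$ be the projections onto these two complements.

On the auxiliary side, write
$$h=\sin\phi\,a+\cos\phi\,\tilde a,\qquad e=-\sin\psi\,b+\cos\psi\,\tilde b.$$
Here $\tilde a,\tilde b$ have the same law as before. The angles $\phi,\psi$ are independent of them and of each other, each with density $\omega_n\cos^{n-2}$. The pair $(w,u)$ lies in $\Omega$ exactly when $\phi,\psi>0$. In that case $V_0$ is an isometry between the same two planes, and it satisfies (9) with $\theta=\phi-\psi$.

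So, for equal values of $(\theta,\tilde a,\tilde b)$, we have $V=V_0+W$ and $T_V(w,u)=T^*(w,u)$. It remains to compare the Jacobians.

*Step 3: the determinants.* Let
$$J=\begin{pmatrix}\nabla^2F&-(PV_0)^T\\PV_0&\nabla^2Q\end{pmatrix},\qquad \tau_1=\frac{\beta\sin\psi}{\alpha\cos\phi},\qquad \tau_2=\frac{\alpha\sin\phi}{\beta\cos\psi}.$$
Differentiation gives
$$DT_V=J+\begin{pmatrix}0&-(PW)^T\\PW&0\end{pmatrix},\qquad DT^*=J+\begin{pmatrix}\tau_1\Pi_1&0\\0&\tau_2P\Pi_2P^T\end{pmatrix}.$$

Choose an orthonormal basis of $\mathbb R^n$ whose first $n-2$ vectors span the range of $\Pi_1$. In $\mathbb R^m$ and in the range of $\Pi_2$, use the singular bases of $P\Pi_2$, with singular values $d_1,\dots,d_m$. Then $P\Pi_2P^T=\mathrm{diag}(d_i^2)$. The nonzero entries of $PW$ are $d_iW_{ij}$, where $(W_{ij})$ is Haar in $O(n-2)$.

For a set $S\subseteq[n-2]$ of $w$-indices and a set $I\subseteq[m]$ of $u$-indices, let $M_{S,I}$ be $\prod_{i\in I}d_i^2$ times the principal minor of $J$ with $S$ and $I$ deleted. The symmetric part of $J$ is positive definite, so $M_{S,I}\ge0$. With $\tau=\tau_1\tau_2=\tan\phi\tan\psi$, we get
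$$\det DT^*=\sum_{S,I}\tau_1^{|S|}\tau_2^{|I|}M_{S,I}\ \ge\sum_{|S|=|I|}\tau^{|S|}M_{S,I}.\tag{10}$$

Next, expand $\det DT_V$ in the minors of its second summand. A nonzero minor with rows $(S,I)$ and columns $(S',I')$ is a multiple of $\det W[I',S]\det W[I,S']$. Flipping the sign of one row or column of $W$ shows that its mean vanishes unless $S=S'$ and $I=I'$. In that case $|S|=|I|=k$, say, and the minor equals $\prod_{i\in I}d_i^2\,\det W[I,S]^2$. By Cauchy–Binet and symmetry, $\mathbb E\det W[I,S]^2=\binom{n-2}{k}^{-1}$. Since
$$\binom{n-2}{k}^{-1}=\int_0^\infty\tau^k\,(n-1)(1+\tau)^{-n}\,d\tau,$$
inequality (10) gives
$$\mathbb E_W\det DT_V=\sum_{|S|=|I|}\frac{M_{S,I}}{\binom{n-2}{|S|}}\le\int_0^\infty\det DT^*\;(n-1)(1+\tau)^{-n}\,d\tau.\tag{11}$$
In the last integral, $(\phi,\psi)$ is determined by $(\theta,\tau)$.

The map $(\phi,\psi)\mapsto(\theta,\tau)$ is a bijection from $(0,\pi/2)^2$ onto $(-\pi/2,\pi/2)\times(0,\infty)$. Its Jacobian is $\sin(\phi+\psi)\cos\theta/(\cos\phi\cos\psi)^2$, and $1+\tau=\cos\theta/(\cos\phi\cos\psi)$. Therefore
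$$\omega_n\cos^{n-2}\!\theta\;(n-1)(1+\tau)^{-n}\,d\theta\,d\tau=\sqrt{2\pi}\,\gamma_n\frac{\sin(\phi+\psi)}{\cos\theta}\cdot\omega_n^2(\cos\phi\cos\psi)^{n-2}\,d\phi\,d\psi.\tag{12}$$
The last factor is the law of $(\phi,\psi)$.

We now bound the weight $\sin(\phi+\psi)/\cos\theta$. If $\theta\le0$, it is at most $\tan\phi+\tan\psi\le2\tan\psi$. If $0<\theta<\theta_0$, it equals $\tan\theta\cos2\psi+\sin2\psi$, which is at most $\tan\theta_0+2\tan\psi$. Since $b\in\mathbb R^m$, we have $\tan\psi\le Z:=\|Pe\|/\|e-Pe\|$, and $\mathbb EZ^2=m/(n-m-2)$.

Insert (11) and (12) in (8), and undo the change of variables for $T^*$. This yields
$$\mathbb P(\mathcal E')\le\sqrt{2\pi n}\;\mathbb E\big[(2Z+\tan\theta_0)\mathbf 1_{\mathcal A'}\big],\tag{13}$$
where $\mathcal A'$ is the event that $T^*=\xi$ has a solution in $\Omega$ with $\|w\|>r$.

*Step 4: removing smoothness.* For $\varphi=F$ or $Q$, form $\varphi_j$ as follows. Take the Moreau envelope with parameter $1/j$, convolve it with a smooth density supported in the ball of radius $j^{-2}$, and add $\|\cdot\|^2/(2j)$. The envelope has a $j$-Lipschitz gradient, and its gradient $s$ at $x$ lies in $\partial\varphi(x-s/j)$. Hence $(x,\nabla\varphi_j(x))$ is within $O\big((1+\|x\|+\|\nabla\varphi_j(x)\|)/j\big)$ of the graph of $\partial\varphi$. Take $\xi$ uniform in the ball of radius $1/j$.

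The domains of $F$ and $Q$ are bounded, and $\|V\|,\|V_0\|\le1$. So for large $j$, all solutions of $T_V=\xi$ and of $T^*=\xi$ lie in one bounded set. Subdifferentials have closed graphs, so limit points of these solutions satisfy (5) and (6), respectively.

It follows that $\mathcal E$ implies $\mathcal E'$ for all large $j$, and that $\mathcal A'$ occurring for infinitely many $j$ implies $\mathcal A$. Fatou's lemma, its reverse form and the Cauchy–Schwarz inequality turn (13) into the claim. ∎

### B. Proof of Lemma IV.2

Let $p=\sin\phi$. Then $v\in K_p(e)$, and every $v'\in K_p(e)$ has $b^Tv'\le\sin\theta=b^Tv$. By the last condition in (6), for all $\alpha'\ge0$,
$$H(\alpha'Pv')\ge H(\alpha Pv)-(\alpha'-\alpha)\beta\sin\theta.$$
So $\sqrt n\,p-\beta\sin\theta$ is a subgradient of $\Lambda_p$ at $\alpha\ge r$. This proves the first inequality.

For $s\in C$, monotonicity of $\partial F$ gives
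$$\beta\sin\theta=\beta(\cos\psi\,h-\sin\psi\,a')^Ta\ge s^Ta\ge\sqrt n\,p-\|\sqrt n\,h-s\|.$$
Optimizing over $s$ proves the second. ∎

### C. Proof of Lemma IV.3

Write $\alpha=\|w\|$ and $\beta=\|u\|$.

Suppose first that $u=0$. Then $w$ is the unique, deterministic minimizer of $F$, and $PVw$ minimizes $H$. For the uniform vector $e=Vw/\alpha$, the function $\Lambda_0$ is minimized at $\alpha>r$. This case therefore has probability at most $\mathbb P(\Psi(r)\le0)$.

Now suppose $u\ne0$. Let $v_*$ be a fixed minimizer of $H$ over the ball of radius $r$. There are $\beta_*\ge0$ and a unit vector $b_*\in\mathbb R^m$ with $-\beta_*b_*\in\partial H(v_*)$, and $v_*=rb_*$ if $\beta_*>0$. The choice of $\theta_0$ and $\alpha>(1+\eta)r$ give $\alpha\sin\theta_0-r\ge(\alpha-r)/(1+\eta)$. Monotonicity of $\partial H$ then gives
$$0<\frac{\beta(\alpha-r)}{1+\eta}\le u^T(Vw-v_*)\le\beta_*(b_*^TVw-r)\le\beta_*(\alpha-r).$$
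Thus $\beta_*>0$ and $\beta\le(1+\eta)\beta_*$. Moreover, the uniform vector $h=V^Tb_*$ satisfies $h^Tw\ge r\ge(1-2\eta)\alpha$, because $\alpha\le R$. Monotonicity of $\partial F$ gives
$$\beta\ge u^TVw/\alpha\ge\sqrt n(1-2\eta)-\Delta.$$
Hence $\Delta+3\ge\sqrt n-\beta_*$; this is trivial when $\beta_*>\sqrt n$.

Finally, an independent $e$ has $e^Tb_*\ge0$ with probability $1/2$. In that case $b_*\in K_p(e)$ for some $p$. The subgradient inequality at $v_*$ shows that $\sqrt n\,p-\beta_*$ is a subgradient of $\Lambda_p$ at $r$, so $\Psi(r)\le\sqrt n-\beta_*$. The case $u\neq0$ therefore has probability at most $2\,\mathbb P(\Psi(r)\le\Delta+3)$. ∎

## V. Proofs of Theorem III.2 and Corollary III.1

### A. Proof of Theorem III.2

(i) Let $h\perp e_1$ be a unit vector, and put $s=\sqrt n\,h-D(\sqrt{1-p^2}\,e_1+ph)$. Since $Dp\le\sqrt n$, every $w\in\alpha K_p(e_1)$ has $s^Tw\le(p\sqrt n-D)\alpha$. So $s\in C$, and $\mathrm{dist}(\sqrt n\,h,C)\le D$. Take $h=g'/\|g'\|$, where $g'$ is the part of $g$ orthogonal to $e_1$. Then
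$$\mathbb E\|g-\sqrt n\,h\|^2\le1+\mathbb E(\|g'\|^2-n)^2/n\le3,$$
so $\sqrt\delta\le D+2$.

With $e=Ve_1$, the minimum of $F(w)+H(PVw)$ over $\alpha K_p(e_1)$ is $\Lambda_p(\alpha)-D\alpha$. If $\Lambda_p'(r)<D$, this is strictly decreasing on $[0,r]$, so any minimizer has $\alpha\ge r$. A minimizer in the interior of the cone would, by (5), make $V^Tu$ a nonzero multiple of $e_1$. That forces $e\in\mathbb R^m$, a null event. So almost surely the minimizer lies on the rim, where $\|w\|=\alpha$.

(ii) Write $p=\sin\phi$. The discs are 1-Lipschitz in $\phi$ for the Hausdorff distance. So the chord slope of $\Lambda_p$ over $[r,(1+\eta)r]$ is $3\sqrt n(\ell+\sqrt n)$-Lipschitz in $\phi$.

Split $[0,\pi/2]$ into $N$ equal intervals, and choose an admissible $p_i$ from each. Convexity gives $\Psi((1+\eta)r)\ge\min_i\Lambda_{p_i}'(r)-1$. Now apply Theorem III.1 at radius $(1+\eta)r$, a union bound, and part (i). ∎

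### B. Proof of Corollary III.1(a)

Here $H(v)=\sqrt n\|z_0-v\|$ with $z_0=\sqrt{m/n}\,z$. For a unit vector $b$, the inclusion $-\beta b\in\partial H(v)$ implies that $\beta\le\sqrt n$ and that $z_0-v$ is a nonnegative multiple of $b$. That multiple is zero if $\beta<\sqrt n$.

Define $X_0$ and $\zeta\in(0,1)$ by
$$X_0=\frac{\sqrt{m(m-D^2)}}{D\sqr t n}=\frac{\zeta}{1-\zeta^2}.$$
Then $\zeta^{-2}\le X_0^{-2}+2$, so it suffices to bound $\mathbb P(\|\hat w\|>r)$ for any $r>0$ with $r\ge\|z_0\|/\zeta$. Make the reductions of Section IV with $R=2r$.

Every solution of (5) has $u^TVw\le u^Tz_0\le\zeta r\|u\|$. A solution with $u=0$ and $w\neq0$ has $w$ deterministic and $PVw=z_0$, which is a null event. So Lemma IV.1 applies with $\sin\theta_0=\zeta$, and then $\tan\theta_0\le X_0\le m/(6\sqrt n)$. Using $36<m\le n/2$, we get
$$\mathbb P(\|\hat w\|>r)\le2m\,\mathbb P(\mathcal A)^{1/2}.\tag{14}$$

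Let $\bar e=-Pe$ and $\mu=\|\bar e\|^2$. Let $\bar e_1$ be the component of $\bar e$ along $z$, or along any fixed direction if $z=0$. Let $\varepsilon=|\bar e_1|$, and let $q$ be the norm of the remaining part. Almost surely $q>0$ and $\mu<1$. Put
$$\Phi(X,q)=\frac{q^2}{\sqrt{X^2+q^2}}.$$
Then $|\partial_X\Phi|\le0.4$, $0\le\partial_q\Phi\le1.1$, and $\Phi(X_0,\sqrt{m/n})=D/\sqrt n$. We claim that on $\mathcal A$,
$$\Delta/\sqrt n\ \ge\ \Phi(X_0,q)-\Big(1.4+\sqrt{\mu/(1-\mu)}\Big)\varepsilon.\tag{15}$$

Take an auxiliary solution with $\alpha\ge r$. Put $\bar z=z_0/\alpha$, so $\|\bar z\|\le\zeta$. Put $c=\sin\psi=\bar e^Tb$, so $c\le\sqrt\mu$. The definitions and (6) give, for some $\rho\ge0$,
$$v=\nu b+\sigma e,\qquad \nu=\frac{\sin\phi}{\cos\psi},\qquad\sigma=\frac{\cos\theta}{\cos\psi},\qquad\bar z-Pv=\rho b.$$
Here $\sigma>0$, because $-c\le\sin\theta\le b^T\bar z<1$. It follows that $(\rho+\nu)b=\bar z+\sigma\bar e$. With $X=\|\bar z\|/\sigma$, we therefore have
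$$c\ge\Phi(X+\bar e_1,q)-\varepsilon\ge\Phi(X,q)-1.4\varepsilon.\tag{16}$$
We use the second inequality of Lemma IV.2 in three cases.

*Case 1: $\theta=0$, or $\theta<0$ and $\beta=\sqrt n$.* Then $\Delta/\sqrt n\ge\sin\phi+\sin|\theta|\ge\sin\psi=c$. Also $\sigma\ge1$, so $X\le\zeta\le X_0$. Now (16) gives (15).

*Case 2: $\theta<0$ and $\beta<\sqrt n$.* Then $\rho=0$ and $b^T\bar z=\sin\theta<0$. This forces $\|\bar z\|+\sigma\bar e_1<0$, so $|\sin\theta|\le\sigma\varepsilon$. Since $\nu=\|\bar z+\sigma\bar e\|\ge\sigma q$,
$$\Delta/\sqrt n\ge\sin\phi=\nu\cos\psi\ge q\cos\theta\ge q-q\sigma\varepsilon.$$
This gives (15), because $q\ge\Phi(X_0,q)$ and $\sigma\le(1-\mu)^{-1/2}$.

*Case 3: $\theta>0$.* Then $\Delta/\sqrt n\ge\nu\cos\psi-\sin\theta\ge0$. We have $\sin\theta=\nu-\sigma c$ and $\cos\phi=\sigma-\nu c$. Using $2\cos\psi\le1+\cos^2\psi$,
$$(\nu\cos\psi-\sin\theta)^2\ge(\nu-\sin\theta)(\nu\cos^2\psi-\sin\theta)=c^2\sigma\cos\phi.$$
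Since $b^TPv>0$, we have $\|Pv\|\le\|\bar z\|\le\zeta$. Hence
$$k:=\sigma\sqrt{1-\mu}=\|v-Pv\|\ge\sqrt{1-\zeta^2}.$$
Also $\cos\phi=e^Tv=\sigma(1-\mu)-\bar e^T\bar z+\rho c\ge\sigma(1-\mu)-\varepsilon$. So $\sqrt{\sigma\cos\phi}\ge k-\varepsilon/\sqrt{1-\mu}$, and
$$\Delta/\sqrt n\ge\sqrt{1-\zeta^2}\;c-\varepsilon\sqrt{\mu/(1-\mu)}.$$
The bound on $k$ gives $X^2\le\zeta^2(1-q^2)/(1-\zeta^2)$. Therefore
$$\sqrt{1-\zeta^2}\,\Phi(X,q)\ge\frac{(1-\zeta^2)q^2}{\sqrt{\zeta^2+q^2(1-2\zeta^2)}}\ge\frac{(1-\zeta^2)q^2}{\sqrt{\zeta^2+q^2(1-\zeta^2)^2}}=\Phi(X_0,q).$$
Together with (16), this proves (15).

Fix $\mu_0\le3/4$ and put $c_0=1.4+\sqrt{\mu_0/(1-\mu_0)}$. On $\mathcal A\cap\{\mu\le\mu_0\}$, inequality (15) gives
$$Y:=\Delta+1.1(\sqrt m-\sqrt n\,q)_++c_0\sqrt n\,\varepsilon\ \ge D.$$
The variable $nq^2$ has mean $m-1$ and variance at most $2(m-1)$. Hence
$$\mathbb E(\sqrt m-\sqrt n\,q)_+\le\frac{\mathbb E(m-nq^2)_+}{\sqrt m}\le\frac{1+\sqrt{2m-1}}{2\sqrt m}\le1.$$
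Also $\sqrt n\,\mathbb E\varepsilon\le1$, so (3) gives $\mathbb EY\le\sqrt\delta+6$. The function $Y$ is $\sqrt{n(2.21+c_0^2)}$-Lipschitz in $(h,e)$. By Lemma II.1,
$$\mathbb P(\mathcal A)\le\exp\Big(-\frac{(1-1/n)t^2}{2(2.21+c_0^2)}\Big)+\mathbb P(\mu>\mu_0).\tag{17}$$
For $\mu_0=3/4$, both terms are at most $e^{-t^2/40}$. For the second, apply Lemma II.1 to $\sqrt n\|Pe\|$, using $\mathbb E\|Pe\|\le2^{-1/2}$ and $t^2\le(n-1)/2$. Now (14) proves (a). ∎

### C. Proof of Corollary III.1(b)

Extend $f$ to $\mathbb R^N$ by the value $+\infty$ off $\mathbb R^n$. This leaves $\delta$ unchanged. As $N\to\infty$, the upper left $m\times n$ block of $\sqrt N$ times a Haar matrix converges in total variation to a standard Gaussian matrix [18].

Apply (14) and (17) in dimension $N$. Let $N\to\infty$ and then $\mu_0\to0$. For every choice of $x_1$, the selected minimizer obeys the bound in (b) except with probability at most $2me^{-t^2/17}$.

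It remains to cover all minimizers. Let $r$ be the bound in (b), or any positive number if $z=0$, and truncate $F$ at radius $2r$. Let $S$ and $U$ be the compact convex sets of primal and dual solutions of
$$\mathrm{val}(A)=\min_w\max_{\|u\|\le1}\ F(w)+\sqrt m\,u^T(z-Aw).$$

Suppose $0\in U$. Then each $w\in S$ has $Aw=z$ and $F(w)\le0$, so $s^Tw\le0$ for all $s\in C$. The unit vectors with this last property have Gaussian width at most $\sqrt\delta$. A nonzero $w\in S$ lies in the kernel of the $m-1$ Gaussian rows obtained by projecting $A$ orthogonally to $z$. Since $\gamma_{m-1}\ge\sqrt m-1$, Lemma II.2 bounds the probability of this by $e^{-t^2/2}$.

Suppose $0\notin U$. We show that, almost surely, $S$ lies on a ray from the origin. Otherwise there are $w_1,w_2\in S$ and rational vectors $a,b$ with $b^Tw_1>0>b^Tw_2$ and $a^Tu>0$ on $U$. Let $u_s$ be a dual solution for $A+s\,ab^T$. Its limit points as $s\to0$ lie in $U$, so $a^Tu_s>0$ for small $|s|$. Moreover,
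$$\mathrm{val}(A+s\,ab^T)\le\mathrm{val}(A)-s\sqrt m\,(a^Tu_s)(b^Tw_i),\qquad i=1,2.$$
So $A$ is a strict local maximum of $\mathrm{val}$ along the direction $ab^T$. A function on a line has at most countably many strict local maxima. By Fubini's theorem, this is a null event.

Finally, suppose $S$ lies on a ray and contains a point of norm above $r$. Take $x_1=x_0+Lh$, with $h$ an independent uniform unit vector. With conditional probability $1/2$, the selected minimizer is the far endpoint of $S$ for all large $L$. By Fatou's lemma, this case has probability at most $4me^{-t^2/17}$. Adding $e^{-t^2/2}$ proves (b). ∎

## VI. Future directions

Three questions remain. The first is whether the polynomial factors in the failure probabilities can be removed. The second is whether Theorem III.1 holds for all minimizers at once, as Corollary III.1(b) does. The third is whether Corollary III.1(a) extends to Fourier or Hadamard matrices with random signs and random rows, under suitable conditions on $f$.
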